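# Learning Stochastic Policies via Minimal Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher can supervise a randomized learner by maximal coupling: the executed actions keep exactly the teacher's distribution, and the learner is overridden as rarely as this allows. Speculative decoding verifies drafts in this way. We determine how many such corrections are needed for learning when the teacher's probabilities are hidden. If one of $N$ candidate policies equals the teacher, then $\lfloor\log_2N\rfloor$ corrections suffice with probability one. If instead the best candidate would be corrected $L$ times, the minimax number of additional corrections is
$$\Theta\Big(\log N+\sqrt{L\log N\cdot\min\{\log N,\ \log(2+L/\log N)\}}\Big).$$
Neither bound depends on the number of rounds or the number of actions. The minimum inside the square root is absent when the teacher's probabilities are revealed, and we prove that it is unavoidable when they are hidden. As applications, we obtain a horizon-free fast rate for imitating stochastic teachers and agnostic density estimation with approximation factor one. Neither is possible from demonstrations alone.

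## 1 Introduction

Learning systems are often deployed under the supervision of a stronger but more expensive teacher. A human takes over from a driving policy (Kelly et al., 2019). A large language model overrules tokens drafted by a small one (Leviathan et al., 2023; Chen et al., 2023). A teacher model corrects its student during distillation (Wei et al., 2026). A basic question in all these settings is how many times the teacher must step in.

For a deterministic teacher the answer is classical. Given $N$ candidate policies, $\log_2N$ corrections suffice if one candidate is perfect (Littlestone, 1988). If the best candidate errs $L$ times, the optimal excess is of order $\log N+\sqrt{L\log N}$ (Cesa-Bianchi et al., 1997). Humans and language models, however, are stochastic.

Let $\mathcal A$ be a finite set of actions, such as a vocabulary. In round $t$ the learner announces a distribution $q_t$ and proposes an action $a_t\sim q_t$. The teacher holds a hidden distribution $p_t$ and executes an action $b_t\sim p_t$. A *correction* occurs when $b_t\ne a_t$. The least possible probability of a correction is the total variation distance $\mathrm{TV}(q_t,p_t)$, and a teacher who attains it is using a maximal coupling. The learner sees only $(a_t,b_t)$.

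One existing approach treats the executed actions as demonstrations and minimizes the logarithmic loss, as in behavior cloning (Foster et al., 2024). This handles large classes well. When one candidate is perfect, the Bayesian mixture and Pinsker's inequality give $O(\sqrt{T\log N})$ corrections in $T$ rounds. However, no method of this kind avoids the growth in $T$, and without a perfect candidate its regret can be linear (Proposition 2.2).

A second approach treats each candidate as a bandit arm and each correction as a loss, as has been done for drafter selection (Hou et al., 2025). It needs no perfect candidate, but its regret is of order $N+\sqrt{NL}$ up to logarithmic factors (Allenberg et al., 2006), which is prohibitive for rich classes. Both drawbacks disappear if the teacher discloses $p_t$, because the loss of every candidate can then be computed (Liu et al., 2025). A human or a proprietary model does not disclose it.

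This leaves the question of whether the classical guarantees extend to stochastic teachers who reveal only their corrections. To our knowledge it has been open even when one candidate is perfect. We answer it up to universal constants for all $N$ and $L$. The starting point is that, although the law of $b_t$ does not depend on the learner, the pair $(a_t,b_t)$ shows where the learner is wrong.

**Lemma 1.1.** *If $(a,b)$ is any maximal coupling of $q$ and $p$, then for every $x\in\mathcal A$,*
$$\mathbb P(a=x\ne b)=(q(x)-p(x))_+,\qquad \mathbb P(b=x\ne a)=(p(x)-q(x))_+.$$

A correction therefore certifies that one action has too much probability and another has too little. Our results turn these certificates into optimal algorithms.

**Theorem 1.2 (Informal).**

1. *If one candidate is perfect, a learner can guarantee at most $\lfloor\log_2N\rfloor$ corrections, and no smaller guarantee is possible.*
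2. *If the best candidate would be corrected $L$ times, a learner that does not know $L$ can keep its expected excess within the rate displayed in the abstract.*
3. *No learner improves on that rate by more than a constant factor, even with two actions.*

**Our Contributions.** We extend the halving bound to stochastic teachers with no loss at all. For arbitrary teachers, we give a parameter-free algorithm that replaces the polynomial dependence on $N$ of bandit methods by a logarithmic one. It builds on the kernel method of Bubeck et al. (2017), with a proposal rule and a loss estimator that remove all dependence on $|\mathcal A|$ and $T$. We prove a matching lower bound, which shows that the classical small-loss rate fails for stochastic teachers by the square root of a logarithm. Finally, we derive consequences for imitation learning and density estimation.

## 2 Preliminaries

Logarithms are natural unless a base is shown. We assume $N\ge2$ and write $n=\log N$. The letters $c,C$ denote positive universal constants that may change from line to line. Proofs not given in the main text are in the Appendix.

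**Maximal Coupling.** A coupling $(a,b)$ of $q$ and $p$ is *maximal* if $\mathbb P(a\ne b)=\mathrm{TV}(q,p)=\frac12\|q-p\|_1$ (Thorisson, 2000). The usual construction draws $a\sim q$ and a private coin $\zeta\sim U[0,1]$. It sets $b=a$ if $\zeta q(a)\le p(a)$, and otherwise draws $b$ proportionally to $(p-q)_+$. Our results hold for every maximal coupling.

**Online Protocol.** Each round $t=1,\dots,T$ has three steps.

1. The environment chooses distributions $\pi_{t,1},\dots,\pi_{t,N}$ and $p_t$ on $\mathcal A$. They may be random and may depend on all earlier rounds. It reveals the *advice* $\pi_{t,1},\dots,\pi_{t,N}$.
2. The learner chooses a distribution $q_t$, possibly at random.
3. A pair $(a_t,b_t)$ is drawn from a maximal coupling of $q_t$ and $p_t$ and shown to the learner.

Typically $\pi_{t,i}$ is the action distribution of the $i$th candidate policy in the current context.

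**Definition 2.1.** Let $M_T=\sum_{t\le T}\mathbf 1\{a_t\ne b_t\}$ and $L_{T,i}=\sum_{t\le T}\mathrm{TV}(\pi_{t,i},p_t)$. The *best loss* and the *regret* are
$$L^*=\min_i\mathbb E L_{T,i},\qquad \mathrm{Reg}_T=\mathbb EM_T-L^*.$$
The teacher is *realizable* if there is an $i$ with $p_t=\pi_{t,i}$ for all $t$.

**Weaker Feedback.** Both halves of the pair $(a_t,b_t)$ are needed.

**Proposition 2.2.**

1. *A learner that sees only $b_t$ has $\mathbb EM_T\ge\sqrt T/16$ for some realizable teacher with $N=2$.*
2. *Such a learner has $\mathrm{Reg}_T\ge T/18$ for some teacher with $N=2$.*
3. *A learner that sees only $a_t$ and $\mathbf 1\{a_t\neq b_t\}$ has $\mathbb EM_N\ge(N-1)/2$ for some realizable teacher.*

## 3 Learning Scheme via Minimal Corrections

We first treat realizable teachers, then arbitrary teachers, and then prove optimality.

**Setup.** For $L\ge0$, define
$$\Lambda(L)=1+\min\{n,\ \log(1+L/n)\},\qquad G(L)=\sqrt{n(n+L)\Lambda(L)}.$$
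Up to universal constants, $G(L)$ is the rate in the abstract. It satisfies $n\le G(L)\le n+L$. It is increasing, and it is concave because it is a geometric mean of two positive concave functions.

### 3.1 Realizable Teachers

The analogue of the majority vote is the coordinatewise median. The median need not be a probability vector, but normalizing it moves all coordinates in the same direction. One of the two certificates in Lemma 1.1 therefore remains useful.

> **Algorithm 1: Normalized Median**
>
> Start with $\mathcal V=\{1,\dots,N\}$. In each round:
>
> 1. For each $x\in\mathcal A$, let $m(x)$ be a median of $(\pi_{t,i}(x))_{i\in \mathcal V}$.
> 2. Announce $q_t=m/\|m\|_1$, or any distribution if $m=0$.
> 3. If $a_t\ne b_t$, keep only those $i\in \mathcal V$ with $\pi_{t,i}(a_t)<q_t(a_t)$ and $\pi_{t,i}(b_t)>q_t(b_t)$.

**Theorem 3.1.** *For a realizable teacher, Algorithm 1 has $M_T\le\lfloor\log_2N\rfloor$ for all $T$, almost surely. No learner has a smaller almost sure bound for all realizable teachers.*

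*Proof.* By Lemma 1.1, the perfect candidate is never removed. If $\|m\|_1\ge1$, then $q_t\le m$, so every survivor of a correction has $\pi_{t,i}(a_t)<m(a_t)$. If $\|m\|_1<1$, then $q_t\ge m$, so every survivor has $\pi_{t,i}(b_t)>m(b_t)$. In either case at most half of $\mathcal V$ survives.

For the converse, let $d=\lfloor\log_2N\rfloor$ and let the candidates include all deterministic binary sequences of length $d$. If the teacher is a uniformly random such sequence, then $M_d$ is $\mathrm{Binomial}(d,1/2)$ for every learner. ∎

### 3.2 Arbitrary Teachers

Without a perfect candidate we can no longer eliminate, and we must estimate the losses of all candidates from a single pair $(a,b)$. We describe one round and omit the index $t$.

**Proposal.** Given positive weights $w_1,\dots,w_N$ summing to one, let
$$\mu=\sum_iw_i\pi_i,\qquad D_i=\pi_i-\mu,\qquad \sigma(x)=\sum_iw_i|D_i(x)|.$$
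We perturb each coordinate of $\mu$ on the scale $\sigma(x)$ at which the candidates disagree. The next lemma shows that this can be done inside the simplex.

**Lemma 3.2.** *There is a random vector $Z$ such that $\mu+Z$ is always a probability vector and each $Z(x)$ is uniform on $[-\sigma(x)/8,\sigma(x)/8]$.*

The learner draws $Z$, $J\sim w$ and $U\sim U[0,1/2]$ independently, and announces
$$q=(1-U)(\mu+Z)+U\pi_J.\tag{1}$$
Condition on the past, the advice and $p$. Write
$$\ell(\cdot)=\mathrm{TV}(\cdot,p),\qquad \bar\ell_i=\mathbb E[\ell(q)\mid J=i],\qquad \lambda=\sum_iw_i\bar\ell_i=\mathbb P(a\ne b).$$
It suffices to compete with the smoothed losses $\bar\ell_i$, because smoothing multiplies the regret by a constant and adds nothing to it.

**Lemma 3.3.** *We have $\ell(\mu)\le\lambda$ and $\sum_x\sigma(x)\le16\lambda$. Moreover, $\lambda-\ell(\pi_i)\le4(\lambda-\bar\ell_i)$ for every $i$.*

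**Loss Estimates.** If $\sigma(x)>0$, let $k_{i,x}$ be the density of $q(x)-\mu(x)$ given $J=i$, and set
$$\rho_i(x)=\frac{k_{i,x}(q(x)-\mu(x))}{\sum_jw_jk_{j,x}(q(x)-\mu(x))}.$$
If $\sigma(x)=0$, set $\rho_i(x)=1$. Let $s_i(x)=1$ if $D_i(x)\ge0$, and $s_i(x)=-1$ otherwise. Our estimate is $\hat\ell_i=\hat\ell_i^{\,0}+\hat\ell_i^{\,+}+\hat\ell_i^{\,-}$, where
$$
\begin{aligned}
\hat\ell_i^{\,0}&=\tfrac14\mathrm{TV}(\pi_i,\mu)+\mathbf 1\{a\ne b\}+\tfrac12\big(s_i(a)-s_i(b)\big),\\
\hat\ell_i^{\,+}&=\mathbf 1\{a\ne b,\ s_i(b)=1\}\,\rho_i(b),\\
\hat\ell_i^{\,-}&=\mathbf 1\{a\ne b,\ s_i(a)=-1\}\,\rho_i(a).
\end{aligned}\tag{2}
$$
All three terms are nonnegative.

**Lemma 3.4.** *For every $i$, $\mathbb E\hat\ell_i=\bar\ell_i+\lambda$.*

The shift $\lambda$ is common to all candidates and does not affect the regret. Each importance weight in (2) involves a single coordinate of $q$, which is why the number of actions will not matter.

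The signs $s_i$ are what remove the dependence on $T$. Where candidate $i$ lies above $\mu$, we use the event that the teacher inserts the action. Where it lies below $\mu$, we use the event that the teacher rejects it. In both cases, moving toward the candidate makes the event rarer, so large weights are triggered at a rate controlled by the learner's own loss.

**Weight Updates.** We follow the regularized leader with a Tsallis entropy close to the Shannon entropy:
$$\Phi(w)=\frac{N^\beta-\sum_iw_i^{1-\beta}}{\beta(1-\beta)},\qquad \beta=\frac1{n+2}.$$

> **Algorithm 2: Learning from Minimal Corrections**
>
> In each round $t$:
>
> 1. Set $\eta_t=n/G(M_{t-1})$.
> 2. Let $w_t$ minimize $\sum_{r<t}\langle w,\hat\ell_r\rangle+\Phi(w)/\eta_t$ over the simplex.
> 3. Announce $q_t$ as in (1), with weights $w_t$.
> 4. Observe $(a_t,b_t)$ and compute $\hat\ell_t$ as in (2).

**Theorem 3.5.** *For every finite $\mathcal A$, every environment and every $T$, Algorithm 2 satisfies $\mathrm{Reg}_T\le C\,G(L^*)$.*

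**Practical Considerations.** A round costs $O(N|\mathcal A|)$ operations, plus a one-dimensional root search for the weights. In both algorithms, the learner can compute by itself the state that would follow an accepted proposal. It can therefore draft many actions ahead and rewind at the first correction, as speculative decoding requires.

### 3.3 Optimality

**Theorem 3.6.** *For every $N\ge2$, every $L\ge0$ and every learner, there are a horizon $T$ and an environment with two actions such that $L^*\le L$ and $\mathrm{Reg}_T\ge c\,G(L)$. The environment does not react to the learner.*

When $\Lambda(L)$ is bounded, the classical construction suffices. Otherwise we plant one good candidate whose advantage is spread over $K\asymp\Lambda(L)$ scales. At scale $k$, it gains about $8^k\theta$ in a fraction $8^{-k}$ of the rounds, so its total advantage is of order $K\theta$ per round.

The teacher is designed so that, apart from a small free amount, each nat of information about this candidate costs about $1/\theta$ corrections, whichever scale the learner probes. The learner must either pay about $n/\theta$ to find the candidate or forgo about $K\theta T$. Balancing the two gives $\sqrt{TnK}$.

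**Remark 3.7.** With two actions, the extra factor comes entirely from the secrecy of the teacher's coin $\zeta$. Suppose $\zeta$ is disclosed after each round. Put $\xi=\zeta q(1)$ if $a=1$, and $\xi=1-\zeta q(0)$ if $a=0$. Then $\xi$ is uniform and $b=\mathbf 1\{\xi\le p(1)\}$ almost surely. This is the disclosed-coin representation used in watermarking by Christ et al. (2024) and Xie et al. (2024). The observable loss $|b-\mathbf 1\{\xi\le\pi_i(1)\}|$ has mean $\mathrm{TV}(\pi_i,p)$, so exponential weights achieves regret $O(n+\sqrt{nL^*})$.

## 4 Applications

**Imitation Learning.** Consider an episodic Markov decision process with unknown dynamics and any finite horizon. Let $\pi^*$ be the teacher's policy and let $\Pi$ be a class of $N$ policies. We run the protocol through $m$ episodes, with one round per step.

Under maximal coupling, every executed trajectory has the teacher's law $\mathbb P^{\pi^*}$, whatever the learner does. Hence the expected number of corrections that a policy $\pi$ would receive in one episode is
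$$e(\pi)=\mathbb E^{\pi^*}\sum_h\mathrm{TV}\big(\pi(\cdot\mid S_h),\pi^*(\cdot\mid S_h)\big),$$
where $S_h$ is the state at step $h$. Let $e^*=\min_{\pi\in\Pi}e(\pi)$.

To obtain an unsupervised policy $\hat\pi$, pick one of the $m$ episodes uniformly at random. Restore the learner to its state at the start of that episode, and let it act as if every proposal were accepted.

**Corollary 4.1.** *If $\pi^*\in\Pi$, Algorithm 1 gives*
$$\mathbb E\,\mathrm{TV}(\mathbb P^{\hat\pi},\mathbb P^{\pi^*})\le\frac{\log_2N}{m}.$$
*For any $\pi^*$, Algorithm 2 gives $\mathbb E\,\mathrm{TV}(\mathbb P^{\hat\pi},\mathbb P^{\pi^*})\le e^*+C\,G(me^*)/m$.*

If total rewards lie in $[0,R]$, the first bound gives expected suboptimality at most $R\log_2N/m$. From demonstrations, Foster et al. (2024) obtain this order for deterministic teachers and order $m^{-1/2}$ for stochastic ones. The slower order is unavoidable with demonstrations, since it is already the rate for learning the bias of a coin.

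**Density Estimation.** Let $p_t=p$ and $\pi_{t,i}=\pi_i$ be constant, and write $\mathrm{opt}=\min_i\mathrm{TV}(\pi_i,p)$. Suppose one has only i.i.d. samples from $p$, in a number that does not depend on $|\mathcal A|$. The best achievable error is then $2\,\mathrm{opt}+\varepsilon$ (Chan et al., 2014; Bousquet et al., 2019). Corrections remove the factor two.

**Corollary 4.2.** *The average $\bar q=\frac1T\sum_tq_t$ of the distributions announced by Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{TV}(\bar q,p)\le\mathrm{opt}+C\,G(T\,\mathrm{opt})/T.$$
*In particular, expected error $\mathrm{opt}+\varepsilon$ is reached within $O\big(\frac{\mathrm{opt}+\varepsilon}{\varepsilon^2}\log N\,\log(2+\frac{\mathrm{opt}}{\varepsilon})\big)$ rounds.*

**Infinite Classes.** Suppose the teacher lies in a class that has an $\varepsilon$-cover of size $N(\varepsilon)\ge2$ in total variation, uniformly over contexts. Running Algorithm 2 on the cover gives $\mathbb EM_T\le C(\varepsilon T+\log N(\varepsilon))$, because $G(L)\le n+L$. A bounded Lipschitz family with $d$ parameters is thus learned with $O(d\log T)$ expected corrections.

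## 5 Conclusions

We have determined the minimax number of corrections needed to learn from a stochastic teacher who intervenes minimally. In the realizable case the almost sure bound is exactly the classical mistake bound. In the agnostic case the regret exceeds the classical rate by a factor of order $\sqrt{\Lambda(L)}$, and this factor is necessary. The model assumes that the teacher knows the announced distribution, the agnostic bound holds in expectation, and our algorithms enumerate the candidates. Natural next steps are high-probability bounds and algorithms that access the class only through an optimization oracle.

## A Appendix

### A.1 Feedback Models and Related Works

Wei et al. (2026) use maximal coupling in distillation. They record its minimal-intervention property and bound the intervention rate at a single step through a trust region. Our concern is the total number of interventions when the teacher's distribution is unknown. Pronovost et al. (2026) study learning from emergency stops.

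Three other feedback models resemble ours. Angluin and Dohrn (2017) learn from logarithmically many random counterexamples, but their target is deterministic. In contextual search (Liu et al., 2021), the sign of a scalar error is observed in every round, whereas here it is observed with probability equal to the error. In the dark pool problem (Agarwal et al., 2010), the reward also has the form $\sum_x\min\{q(x),p(x)\}$, but every summand is observed exactly.

The closest technique comes from bandit convex optimization (Bubeck et al., 2015, 2017). We take two ideas from the latter paper. The first is to move a uniformly random fraction of the way from the mean to a sampled point. The second is to compare losses through a "core" distribution that is dominated in convex order. Treating our loss as a generic convex function would give regret polynomial in $|\mathcal A|$. The new ingredients are the core $\mu+Z$, which is dominated one coordinate at a time, the signed estimator (2), and the lower bound.

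Tsallis regularization goes back to Audibert and Bubeck (2009), and tuning its exponent near one appears in Kwon and Perchet (2016). Lemma 3.2 is an instance of joint mixability (Wang and Wang, 2016). Turning coordinatewise medians into a distribution is a familiar problem in budget aggregation (Freeman et al., 2021).

### A.2 Proofs for the Feedback Model

*Proof of Lemma 1.1.* Any coupling has $\mathbb P(a=b=x)\le\min\{q(x),p(x)\}$. For a maximal coupling both sides sum to $1-\mathrm{TV}(q,p)$, so equality holds for every $x$. Subtract this from the two marginals. ∎

*Proof of Proposition 2.2.* In the first two parts, identify a distribution on $\{0,1\}$ with its mass at $1$.

1. Take the constant candidates $\frac12\pm\gamma$ with $\gamma=1/(8\sqrt T)$. The two laws of $(b_1,\dots,b_T)$ have KL divergence at most $16\gamma^2T=1/4$, so their total variation distance is at most $1/2$. In each round, the expected losses under the two teachers therefore sum to at least $2\gamma\cdot\frac12$. One teacher forces at least $\gamma T/2$ expected corrections.

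2. Take the candidates $2/3$ and $1$. Let either $p_t\equiv2/3$, or let the $p_t\in\{0,1\}$ be i.i.d. with mean $2/3$. The executed actions have the same law in both cases. The instantaneous regrets are $|q_t-2/3|$ and $(1-q_t)/3$, and their sum is at least $1/9$.

3. Let candidate $i$ always play action $i$, and let the teacher be a uniformly random candidate. The first $t$ proposals are all wrong with probability at least $1-t/N$. Sum over $t\le N$. ∎

### A.3 Proof for the Learning Scheme

#### A.3.1 The Proposal

*Proof of Lemma 3.2.* Let $\Sigma=\sum_x\sigma(x)$. If $\Sigma=0$, take $Z=0$. Otherwise, note that each $D_i$ sums to zero, so $\sigma(x)\le\sum_{x'\ne x}\sigma(x')$. That is, $\sigma(x)\le\Sigma/2$ for every $x$.

Order the actions, and find the first one at which the partial sum of $\sigma$ exceeds $\Sigma/2$. Form three groups: the actions before it, the action itself, and the actions after it. Each group has total at most $\Sigma/2$, so the three totals are the side lengths of a possibly degenerate triangle. Hence there are unit vectors $v_x\in\mathbb R^3$, constant on each group, with $\sum_x\sigma(x)v_x=0$.

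Let $\omega$ be uniform on the unit sphere of $\mathbb R^3$, and put $Z(x)=\sigma(x)\langle v_x,\omega\rangle/8$. Then $\sum_xZ(x)=0$. By Archimedes' theorem, $\langle v_x,\omega\rangle$ is uniform on $[-1,1]$. Finally, $\sigma(x)\le2\mu(x)$ gives $\mu+Z\ge0$. ∎

*Proof of Lemma 3.3.* We have $\mathbb E[q\mid J]=\mu+D_J/4$ and $\mathbb ED_J=0$. Jensen's inequality gives
$$\ell(\mu)\le\mathbb E\,\ell(\mu+D_J/4)\le\lambda.$$
By the triangle inequality, $\frac18\sum_x\sigma(x)=\mathbb E\,\mathrm{TV}(\mu+D_J/4,\mu)\le2\lambda$.

Next we claim that for every action $x$ and every real $y$,
$$\mathbb E|Z(x)-y|\le\mathbb E|D_J(x)/4-y|.$$
If $|y|\ge\sigma(x)/8$, the left side equals $|y|$, and the claim follows from Jensen's inequality. Otherwise, the left side is at most $\sigma(x)/8$ by convexity in $y$, while the right side is at least $\sigma(x)/4-|y|\ge\sigma(x)/8$.

Take $y=p(x)-\mu(x)$ and sum over $x$. This gives $\mathbb E\ell(\mu+Z)\le\mathbb E\ell(\mu+D_J/4)\le\lambda$. By convexity and $\mathbb EU=1/4$,
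$$\bar\ell_i\le\tfrac34\mathbb E\ell(\mu+Z)+\tfrac14\ell(\pi_i)\le\tfrac34\lambda+\tfrac14\ell(\pi_i).$$
Rearranging proves the last assertion. ∎

#### A.3.2 The Loss Estimates

*Proof of Lemma 3.4.* For $s=\pm1$ we have $|y|=2(-sy)_++sy$. Therefore
$$\ell(q)=\sum_x\big(s_i(x)(p(x)-q(x))\big)_++\tfrac12\langle s_i,q-\mu\rangle+\tfrac12\langle s_i,\mu-p\rangle.$$
Take the expectation given $J=i$. The second term becomes $\frac18\|D_i\|_1=\frac14\mathrm{TV}(\pi_i,\mu)$. The third term equals $\frac12\mathbb E[s_i(a)-s_i(b)]$, because unconditionally $a\sim\mu$ and $b\sim p$. These two terms thus sum to $\mathbb E\hat\ell_i^{\,0}-\lambda$.

For the first term, Lemma 1.1 and the definition of $\rho_i$ give
$$\mathbb E\big[\mathbf 1\{b=x\ne a\}\rho_i(x)\big]=\mathbb E\big[(p(x)-q(x))_+\,\rho_i(x)\big]=\mathbb E\big[(p(x)-q(x))_+\mid J=i\big].$$
In the same way, $\mathbb E[\mathbf 1\{a=x\ne b\}\rho_i(x)]=\mathbb E[(q(x)-p(x))_+\mid J=i]$. Sum the first identity over $\{x:s_i(x)=1\}$ and the second over $\{x:s_i(x)=-1\}$. This shows that the first term contributes $\mathbb E[\hat\ell_i^{\,+}+\hat\ell_i^{\,-}]$. ∎

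The next lemma plays the role of a variance bound. For $\eta\in(0,1]$ and $y\ge0$, let
$$\psi_i(y)=\min\{w_iy,\ \eta w_i^{1+\beta}y^2\},\qquad \kappa=1+\min\{n,\log(1/\eta)\}.$$

**Lemma A.1.** $\ \mathbb E\sum_i\psi_i(\hat\ell_i)\le C\eta\kappa\lambda$.

*Proof.* We first show that for every action $x$,
$$\mathbb E\sum_i\psi_i(\rho_i(x))\le49\eta\kappa.\tag{3}$$
This is clear if $\sigma(x)=0$. Otherwise, drop $x$ from the notation. Let $Y=q(x)-\mu(x)=(1-U)Z+UD_J$, whose density is $\bar k=\sum_jw_jk_j$. Put $R_i=\max\{\sigma,|D_i|\}$.

Given $J=i$ and $U$, the variable $Y$ is uniform on an interval of length at least $\sigma/8$. Given $J=i$ and $Z$, it is uniform on an interval of length $|D_i-Z|/2$, which is at least $|D_i|/8$ when $|D_i|\ge\sigma$. Hence $k_i\le8/R_i$ almost everywhere. Also, $k_i$ vanishes outside $[-R_i,R_i]$, and $w_i\le\sigma/R_i$ by the definition of $\sigma$. These three facts give
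$$\max_iw_i^\beta k_i(y)\le\frac{8\sigma^\beta}{\max\{\sigma,|y|\}^{1+\beta}}.$$

By Markov's inequality, $\mathbb P(|Y|>\sigma/\eta)\le\mathbb P(|D_J|>\sigma/\eta)\le\eta$. On this event we use the linear branch of $\psi_i$, together with $\sum_iw_i\rho_i=1$. Off this event we use the quadratic branch. The left side of (3) is then at most
$$\eta+\eta\int_{|y|\le\sigma/\eta}\frac{\sum_iw_i^{1+\beta}k_i(y)^2}{\bar k(y)}\,dy\ \le\ \eta+16\eta\Big(1+\int_1^{1/\eta}\frac{dy}{y^{1+\beta}}\Big).$$
The last integral is at most $\min\{n+2,\log(1/\eta)\}$, which proves (3).

Now consider $\hat\ell^{\,+}$. By Lemma 1.1,
$$\mathbb E\sum_i\psi_i(\hat\ell_i^{\,+})=\sum_x\mathbb E\Big[(p(x)-q(x))_+\sum_{i:\,s_i(x)=1}\psi_i(\rho_i(x))\Big].$$
If $s_i(x)=1$, then $k_{i,x}$ vanishes below $-\sigma(x)/8$. So whenever the inner sum is nonzero,
$$(p(x)-q(x))_+\le(p(x)-\mu(x))_++\sigma(x)/8.$$
By Lemma 3.3, the right side sums over $x$ to at most $3\lambda$. With (3), this gives $\mathbb E\sum_i\psi_i(\hat\ell_i^{\,+})\le147\eta\kappa\lambda$.

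The same bound holds for $\hat\ell^{\,-}$. In that case $s_i(x)=-1$, so $k_{i,x}$ vanishes above $\sigma(x)/8$, and we use $(q(x)-p(x))_+\le(\mu(x)-p(x))_++\sigma(x)/8$.

For the remaining term, $0\le\hat\ell_i^{\,0}\le9/4$ and $\mathbb E\sum_iw_i\hat\ell_i^{\,0}\le\frac18\sum_x\sigma(x)+2\lambda\le4\lambda$. Hence $\mathbb E\sum_i\psi_i(\hat\ell_i^{\,0})\le9\eta\lambda$.

Finally, $\psi_i$ is increasing and $\psi_i(3y)\le9\psi_i(y)$, so $\psi_i(y_1+y_2+y_3)\le9\sum_{j}\psi_i(y_j)$. Combining the three bounds proves the lemma. ∎

#### A.3.3 The Regret

*Proof of Theorem 3.5.* Since $\beta\le1/2$ and $\beta n\le1$, we have $0\le\Phi\le4n$ on the simplex, and $\Phi=0$ at the uniform vector. The Hessian of $\Phi$ is $\mathrm{diag}(w_i^{-1-\beta})$. Its partial derivatives tend to $-\infty$ as $w_i\to0$, so all weights are positive. The rates $\eta_t\le1$ are nonincreasing and are determined before round $t$.

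Let $H_t$ be the objective minimized by $w_t$, with $\eta_{T+1}:=\eta_T$ for the analysis. Let $B_\Phi$ be the Bregman divergence of $\Phi$. By the monotonicity of $\eta_t$ and the optimality of $w_t$,
$$H_{t+1}(w_{t+1})\ge H_t(w_{t+1})+\langle w_{t+1},\hat\ell_t\rangle\ge H_t(w_t)+\frac{B_\Phi(w_{t+1},w_t)}{\eta_t}+\langle w_{t+1},\hat\ell_t\rangle.$$
Sum over $t$, and use $H_1(w_1)=0$ and $H_{T+1}(w_{T+1})\le\sum_t\hat\ell_{t,i}+4n/\eta_T$. For every $i$,
$$\sum_t\big(\langle w_t,\hat\ell_t\rangle-\hat\ell_{t,i}\big)\le\frac{4n}{\eta_T}+\sum_t\Big(\langle w_t-w_{t+1},\hat\ell_t\rangle-\frac{B_\Phi(w_{t+1},w_t)}{\eta_t}\Big).$$

The last summand splits over coordinates $j$. Write $\delta=w_{t,j}-w_{t+1,j}$. If $\delta\le0$, coordinate $j$ contributes at most zero. If $\delta>0$, it contributes at most
$$\delta\hat\ell_{t,j}-\frac{\delta^2}{2\eta_tw_{t,j}^{1+\beta}}\le\min\big\{w_{t,j}\hat\ell_{t,j},\ \eta_tw_{t,j}^{1+\beta}\hat\ell_{t,j}^{\,2}\big\}.$$

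Choose $i$ attaining $L^*$ and take expectations. Lemmas 3.3, 3.4 and A.1 give
$$\mathrm{Reg}_T\le C\,\mathbb E\Big[\frac n{\eta_T}+\sum_t\eta_t\kappa_t\lambda_t\Big].$$
The first term is $G(M_{T-1})\le G(M_T)$.

For the second term, if $M_{t-1}=j$, then
$$\log(1/\eta_t)=\tfrac12\log(1+j/n)+\tfrac12\log\Lambda(j)\le\log(1+j/n),$$
so $\kappa_t\le\Lambda(j)$. Since $\lambda_t$ is the conditional probability that $M$ increases in round $t$,
$$\mathbb E\sum_t\eta_t\kappa_t\lambda_t\le\mathbb E\sum_{j=0}^{M_T-1}\sqrt{\frac{n\Lambda(j)}{n+j}}\le4\,\mathbb E\,G(M_T).$$

Let $\bar M=\mathbb EM_T$. By concavity of $G$, we obtain $\bar M-L^*\le C\,G(\bar M)$. If $\bar M\le2L^*$, then $G(\bar M)\le2G(L^*)$ and we are done. Otherwise $\bar M\le2C\,G(\bar M)$, so $y=\bar M/n$ satisfies
$$y\le2C\sqrt{(1+y)(1+\log(1+y))}.$$
This bounds $y$ by a universal constant. Hence $\mathrm{Reg}_T\le\bar M\le Cn\le C\,G(L^*)$. ∎

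### A.4 Proof for the Lower Bound

We prove Theorem 3.6. Fix a sufficiently large universal constant $\Lambda_0$.

#### A.4.1 The Classical Regime

Suppose $\Lambda(L)\le\Lambda_0$. Let $d=\lfloor\log_2N\rfloor$, and take $d$ blocks of $m=\max\{1,\lfloor L/d\rfloor\}$ rounds each. Let the candidates be all binary sequences that are constant on blocks, repeating some if necessary. Let each $p_t$ be a point mass at an independent fair bit.

Every learner is corrected $dm/2$ times on average. By Khintchine's inequality, the best candidate in hindsight does better by at least $d\sqrt{m/8}$ on average. Its loss is zero if $m=1$, and at most $dm\le L$ otherwise. Thus some fixed sequence of bits has $L^*\le L$ and
$$\mathrm{Reg}_T\ge d\sqrt{m/8}\ge c\sqrt{n(n+L)}\ge c\,G(L).$$

#### A.4.2 The Multiscale Environment

From now on suppose $\Lambda(L)>\Lambda_0$. Set
$$T=\lfloor L\rfloor,\qquad K=\Big\lfloor\frac{\min\{\log(T/n),\,n/2\}}{\log64}\Big\rfloor-4,\qquad \theta=\sqrt{\frac{\gamma n}{TK}},\qquad g_k=2^k\theta^{1/3},$$
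where $\gamma\in(0,1)$ is a universal constant chosen below. For $\Lambda_0$ large enough, we have $K\ge2000$, $n\ge10^4$ and $TK\ge c(n+L)\Lambda(L)$. The choice of $K$ also gives $g_{K+1}\le1/8$ and $64^K\le\sqrt N$. It suffices to prove that the regret is at least $K\theta T/20$.

Write the learner's probability of action $1$ as $\frac12+u$, and the teacher's as $\frac12+V$. The loss is $|u-V|$.

Let $\nu_0$ put mass $g_j$ at each of $\pm g_j^2$ for $1\le j\le K+1$, and split the remaining mass equally between $\pm\frac12$. Each endpoint receives mass at least $1/4$. For $|u|\le\frac12$,
$$\mathbb E_{\nu_0}|u-V|=F_0+f(u),\qquad f(u)=2\sum_{j=1}^{K+1}g_j(|u|-g_j^2)_+,$$
where $F_0=\mathbb E_{\nu_0}|V|$.

For $1\le k\le K$, obtain $\nu_k$ from $\nu_0$ by two moves. Move mass $g_k$ from $-g_k^2$ to $g_k^2$, and move mass $g_k/4$ from $4g_k^2$ to $-4g_k^2$. Let $\nu_{-k}$ be the reflection of $\nu_k$. All these laws have mean zero.

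Define $h_z$ by $\mathbb E_{\nu_z}|u-V|=F_0+f(u)+h_z(u)$. Then $h_0=0$ and $h_{-k}=-h_k$. The function $h_k$ is odd, and
$$h_k(u)=\begin{cases}-\frac32g_ku,&0\le u\le g_k^2,\\ -2g_k^3+\frac12g_ku,&g_k^2\le u\le4g_k^2,\\ 0,&u\ge4g_k^2.\end{cases}$$

In each round, each candidate $i$ independently receives a *type* $z_i$. It equals each of $\pm k$ with probability $8^{-k}/2$ for $1\le k\le K$, and equals $0$ otherwise. Type $\pm k$ advises $u=\pm g_k^2/4$, and type $0$ advises $u=0$.

In environment $\mathbb P_i$, the teacher draws $V\sim\nu_{z_i}$. In the reference environment $\mathbb P_0$, the teacher draws $V\sim\nu_0$ independently of the types. In all these environments, the advice and the teacher are i.i.d. across rounds. Let $\bar{\mathbb P}$ be the law obtained by drawing an index $I$ uniformly and running $\mathbb P_I$.

We have $f(g_k^2/4)\le2g_{k-1}^2\sum_{1\le j\le k-2}g_j\le g_k^3/4$ and $h_k(g_k^2/4)=-3g_k^3/8$. Since $8^{-k}g_k^3=\theta$, the planted candidate satisfies
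$$\bar{\mathbb E}L_{T,I}\le T(F_0-K\theta/8).\tag{4}$$

We need two estimates for a general $u$. Let $r=|u|\,\mathbf 1\{|u|\le g_{K+1}^2\}$, so that $|h_k(u)|\le2g_kr\,\mathbf 1\{r\le4g_k^2\}$. We claim that
$$r^{3/2}\le3f(u)+64\theta,\qquad \sum_{k=1}^K8^{-k}h_k(u)^2\le16\theta r^{3/2}.\tag{5}$$

The first estimate is immediate if $r\le g_2^2$. Otherwise $g_{j+1}^2<r\le g_{j+2}^2$ for some $j\ge1$, and then $f(u)\ge2g_j\cdot\frac34r\ge\frac38r^{3/2}$. For the second estimate, the sum vanishes if $r=0$. If $r>0$, it is at most
$$4\theta r^2\sum_{k:\,g_k\ge\sqrt r/2}g_k^{-1}\le4\theta r^2\cdot\frac4{\sqrt r}.$$

#### A.4.3 The Learner's Loss

Let $X_{t,i}$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on the learner's history before round $t$. The history includes the advice and the learner's own randomness. Put $\bar X_t=\frac1N\sum_iX_{t,i}$.

Under $\bar{\mathbb P}$, the posterior of $I$ is $\alpha_{t,i}=X_{t,i}/(N\bar X_t)$. It is unchanged by further conditioning on the types of round $t$ and on the learner's choice $u_t$. Define
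$$\Gamma=\sum_t\bar{\mathbb E}f(u_t)\ge0,\qquad \epsilon_t=\bar{\mathbb E}\sum_i\alpha_{t,i}^2=\bar{\mathbb E}\,\alpha_{t,I}.$$

Fix a round and omit $t$. Let $y_i=g_{|z_i|}\mathbf 1\{z_i\ne0\}$ and $Y=\sum_i\alpha_iy_i$. Given the history, the types and $u$, the probability of a correction is
$$F_0+f(u)+\sum_i\alpha_ih_{z_i}(u)\ge F_0+f(u)-2Yr.$$
Maximizing over $r\ge0$ shows that $2Yr-r^{3/2}/6\le43Y^3$. By (5), the probability of a correction is therefore at least
$$F_0+\tfrac12f(u)-11\theta-43Y^3.$$

The $y_i$ are i.i.d. and independent of the history. Their moments satisfy $m_1\le\theta^{1/3}/3$, $m_2\le\theta^{2/3}$ and $m_3=K\theta$. Expanding the cube,
$$\bar{\mathbb E}Y^3\le m_1^3+3m_1m_2+m_3\,\bar{\mathbb E}\sum_i\alpha_i^3\le\tfrac{28}{27}\theta+K\theta\epsilon_t.$$
Summing over rounds and subtracting (4), we get
$$\bar{\mathbb E}[M_T-L_{T,I}]\ge\frac\Gamma2+\theta\sum_{t=1}^T\Big(\frac K8-56-43K\epsilon_t\Big).\tag{6}$$

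#### A.4.4 The Cost of Information

It remains to show that the posterior cannot concentrate unless $\Gamma$ is large.

**Lemma A.2.** *There is a universal constant $C_1\ge1$, not depending on $\gamma$, such that for all $t\le T$,*
$$\epsilon_t\le N^{-1/2}+\frac2n\big(1+C_1\theta\Gamma+C_1T\theta^2\big).$$

*Proof.* Since each $\nu_z$ has mean zero, the two kinds of correction have probabilities $\frac12(\mathbb E_{\nu_z}|u-V|\pm u)$. The law of $a$ depends only on $u$. Replacing $\nu_0$ by $\nu_z$ therefore changes the probability of each of the four outcomes $(a,b)$ by $\pm h_z(u)/2$.

If $h_z(u)\ne0$, then $|u|\le1/64$. In that case the atoms at $\pm\frac12$ give each outcome probability at least $\frac14(\frac12-\frac1{64})\ge\frac19$ under $\nu_0$. So the one-step likelihood ratio $Q_i=X_{t+1,i}/X_{t,i}$ satisfies
$$|Q_i-1|\le5|h_{z_i}(u_t)|\le\tfrac12.$$
Under $\mathbb P_0$, it has mean one given the history, the types and $u_t$.

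Let $\varphi(x)=x\log x$ for $x\le\sqrt N$, and continue $\varphi$ along its tangent line for $x>\sqrt N$. Then $\varphi''(x)=\mathbf 1\{x<\sqrt N\}/x$ almost everywhere. For $|Q-1|\le1/2$, Taylor's formula gives
$$\varphi(xQ)\le\varphi(x)+x\varphi'(x)(Q-1)+x(Q-1)^2\,\mathbf 1\{x\le2\sqrt N\}.$$

Define
$$\Psi_t=\frac1N\sum_i\varphi(X_{t,i}),\qquad v_i=\frac{X_{t,i}}N\mathbf 1\{X_{t,i}\le2\sqrt N\},\qquad W_k=\sum_iv_i\mathbf 1\{|z_i|=k\}.$$
Then
$$\mathbb E_0[\Psi_{t+1}-\Psi_t]\le25\,\mathbb E_0\sum_{k=1}^KW_k\,h_k(u_t)^2.$$

The choice $u_t$ may depend on the $W_k$, so we bound them pathwise. Given the history, $W_k$ has mean $\bar W_k=8^{-k}\sum_iv_i\le8^{-k}\bar X_t$ and variance at most $2N^{-1/2}\bar W_k$. Write
$$W_k\le2\bar W_k+(W_k-2\bar W_k)_+.$$
Since $(y-s)_+\le y^2/(4s)$ for $s>0$, the last term has conditional mean at most $N^{-1/2}/2$. (It vanishes if $\bar W_k=0$.) Moreover,
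$$\sum_k\sup_uh_k(u)^2\le3\cdot64^K\theta^2\le3\sqrt N\,\theta^2.$$

Together with (5), these bounds give
$$\mathbb E_0[\Psi_{t+1}-\Psi_t]\le800\,\theta\,\mathbb E_0\big[\bar X_t(3f(u_t)+64\theta)\big]+38\theta^2\le C_1\theta\,\bar{\mathbb E}f(u_t)+C_1\theta^2.$$
The last step changes measure. This is valid because, given the history, the types and $u_t$ have the same law under $\mathbb P_0$ and $\bar{\mathbb P}$. Since $\Psi_1=0$, we conclude that $\mathbb E_0\Psi_t\le C_1\theta\Gamma+C_1T\theta^2$.

On the other hand, $\varphi(x)\ge\frac n2x\mathbf 1\{x>\sqrt N\}-1$, so
$$\mathbb E_0\Psi_t\ge\frac n2\,\bar{\mathbb P}(X_{t,I}>\sqrt N)-1.$$
Finally, $\alpha_{t,I}\le\mathbf 1\{X_{t,I}>\sqrt N\}+N^{-1/2}/\bar X_t$ and $\bar{\mathbb E}[1/\bar X_t]=1$. The lemma follows. ∎

*Completion of the proof of Theorem 3.6.* Take $\gamma=1/(4\cdot10^5C_1)$. There are two cases.

Suppose $\epsilon_t\le1/1000$ for all $t$. Since $K\ge2000$, the right side of (6) is at least $K\theta T/20$.

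Suppose instead that $\epsilon_t>1/1000$ for some $t$. In Lemma A.2, the terms not involving $\Gamma$ sum to
$$N^{-1/2}+\frac2n+\frac{2C_1\gamma}K\le\frac1{2000}.$$
Hence $\Gamma\ge n/(4000C_1\theta)=100K\theta T$. Using $\epsilon_t\le1$ in every round, the right side of (6) is at least $50K\theta T-43K\theta T$.

In both cases, some environment $\mathbb P_i$ has
$$\mathrm{Reg}_T\ge\frac{K\theta T}{20}=\frac{\sqrt{\gamma nTK}}{20}\ge c\,G(L).$$
It also has $L^*\le T\le L$. ∎

### A.5 Proofs for the Applications

*Proof of Corollary 4.1.* Condition on the learner's state at the start of episode $j$. Run the supervised and the unsupervised learner with the same proposals and transitions until the first correction, and independently afterwards. The supervised trajectory has law $\mathbb P^{\pi^*}$, and the two trajectories agree unless a correction occurs. Their total variation distance is therefore at most the expected number of corrections in episode $j$.

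Averaging over $j$ gives $\mathbb E\,\mathrm{TV}(\mathbb P^{\hat\pi},\mathbb P^{\pi^*})\le\mathbb EM_T/m$. Now apply Theorem 3.1, or Theorem 3.5 with $L^*=me^*$. ∎

*Proof of Corollary 4.2.* By convexity, $\mathbb E\,\mathrm{TV}(\bar q,p)\le\mathbb EM_T/T$. Apply Theorem 3.5 with $L^*=T\,\mathrm{opt}$. The bound on the number of rounds follows by substituting into
$$G(L)\le n+\sqrt{2nL\,(1+\log(1+L/n))}.\qquad\blacksquare$$
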